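# A Short Proof of Global Convergence for Reverse Fisher Score Matching in Gaussian Mixtures

Claude

*Autonomous unpublished manuscript*

## Abstract

Tyurin (2026) proved that gradient descent (GD) on the reverse Fisher divergence, started at random on a large sphere, brings every mean of a student Gaussian mixture close to the nearest mean of a well-separated teacher mixture. His proof keeps the student trajectories apart until they approach their targets, and most of its length comes from this requirement. We show that it can be dropped: the force that $n$ student components exert on any one of them is at most $6(1+\log n)$ in *every* configuration. Each GD step is then a convex combination of two points of a shrunken Voronoi cell, and a scalar recursion completes the argument. The proof is self-contained and recovers the theorem with all of its explicit constants. It also allows a larger step size, a smaller separation, and any dimension $d\ge3$.

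## 1 Introduction

Score matching fits a student density $p_\mu$ to a teacher density $\bar p$ by comparing their logarithmic gradients (Hyvärinen, 2005). Averaging the squared discrepancy over the student gives the *reverse Fisher divergence*

$$
\mathcal L_{\rm rev}(\mu)=\mathbb E_{x\sim p_\mu}\|\nabla_x\log p_\mu(x)-\nabla_x\log\bar p(x)\|^2 .
$$

For Gaussian mixtures, GD on this loss has global convergence guarantees, even though the student components interact in a complicated way. *How much must we know about this interaction to prove convergence?*

### 1.1 Related work

**Score matching.** For the forward divergence, which averages over the teacher, Shah et al. (2023) treat two components from a random start and many components from a warm start. Zhang et al. (2025) show that GD on that loss can fail even for a Gaussian teacher.

The closest work is Tyurin (2026), cited below as [T]. For the reverse divergence, it proves convergence from any initialization when the teacher is Gaussian [T, Theorem 2.1]. Its main result gives convergence from a random initialization when the teacher is a separated mixture [T, Theorem E.1, summarized as Theorem 3.2]. We know of no other proof of that result.

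**Related techniques.** Xu et al. (2024) analyze gradient EM by applying Stein's identity and pairing the gradient with the vector of means. The squared posterior covariance produced by this pairing in our setting is familiar from derivatives of the minimum mean-square error (Guo et al., 2011). Our estimate of posterior weights is the classical bound of Bhattacharyya (1943) and Chernoff (1952).

### 1.2 Motivation and contributions

The proof in [T] makes the interaction between students *negligible* while they travel toward their targets. It is enough for the interaction to be *smaller than the distance between targets*, and this holds deterministically.

♣ **(One target component.)** Theorem 2.1 recovers [T, Theorem 2.1] from a descent inequality that we reuse in the general case.

♦ **(Several target components.)** Theorem 3.1 implies the main theorem of [T]. The constants are compared in Appendix D.1.

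♥ **(Proof techniques.)** We write the gradient as a difference of two values of one force $\Phi$, whose definition involves no covariance matrices. An exponential moment bounds the student force uniformly, and a single perturbation lemma serves for both mixtures.

Several ingredients come from [T]: grouping students by target, the margin that defines the cells, the slab estimate for the initialization, and the sum of squared distances as a Lyapunov function. So do the identity (8) and the use of the trace–rank inequality after it. The second-moment bound in Lemma A.2 appears there with a larger constant. We prove each of these facts below.

### 1.3 Preliminaries

Let $\varphi$ be the standard Gaussian density on $\mathbb R^d$, and let $\xi\sim\mathcal N(0,\mathbf I)$. The student, the teacher and GD are

$$
p_\mu(x)=\frac1n\sum_{i=1}^n\varphi(x-\mu_i),\qquad
\bar p(x)=\frac1m\sum_{a=1}^m\varphi(x-\bar\mu_a),\qquad
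\mu^{k+1}=\mu^k-\gamma\nabla\mathcal L_{\rm rev}(\mu^k).
$$

For a finite family $\nu=(\nu_j)$ of points, define the posterior weights and the posterior mean by

$$
r^\nu_j(x)=\frac{\varphi(x-\nu_j)}{\sum_i\varphi(x-\nu_i)},\qquad m_\nu(x)=\sum_jr_j^\nu(x)\,\nu_j .
$$

The *force* of $\nu$ at a point $y$ is

$$
\Phi_\nu(y)=\mathbb E\Big[u-\tfrac12\|u\|^2\,\xi\Big],\qquad\text{where } u=m_\nu(y+\xi)-y. \tag{1}
$$

It is unchanged when $\nu$ and $y$ are translated together. If $\nu$ is a single point $b$, then $\Phi_\nu(y)=b-y$. Appendix B proves the following formula.

**Proposition 1.1.** $\ \nabla_{\mu_\ell}\mathcal L_{\rm rev}(\mu)=\frac2n\big(\Phi_\mu(\mu_\ell)-\Phi_{\bar\mu}(\mu_\ell)\big)$.

Throughout, we write

$$
h=\frac{2\gamma}n,\qquad \lambda=1+\log n,\qquad \kappa=n\min\{n,d\}.
$$

Our condition on the step size is

$$
0<\gamma\le\frac{n}{4+32\log n},\qquad\text{that is,}\qquad 0<h(1+8\log n)\le\tfrac12. \tag{2}
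$$

## 2 Learning One Gaussian Component

We begin with $m=1$, which supplies the descent inequality for the general case.

**Theorem 2.1.** *Let $m=1$, assume (2), and put $V_k=\sum_i\|\mu_i^k-\bar\mu_1\|^2$. For every initialization and every $k\ge1$,*

$$
V_k\le\max\Big\{e^{-\gamma k/n}\,V_0,\ \frac{n^2\min\{n,d\}}{\gamma k}\Big\}.
$$

*Proof.* By Proposition 1.1, a GD step sends $z_i=\mu_i-\bar\mu_1$ to $(1-h)z_i-h\Phi_z(z_i)$. The next lemma, proved in Appendix C, measures the progress of this map.

> **Lemma 2.2 (Descent).** *Assume (2). Let $z=(z_1,\dots,z_N)$ with $1\le N\le n$, and let $V=\sum_i\|z_i\|^2$. Then*
> $$\sum_i\big\|(1-h)z_i-h\Phi_z(z_i)\big\|^2\le V-\frac{3h}2\cdot\frac{V^2}{V+\kappa}.$$

Set $\psi(t)=\log t-\kappa/t$, with $\psi(0)=-\infty$. This function is increasing and concave, so for $s\ge0$ and $t>0$,

$$
\psi(s)\le\psi(t)+\frac{t+\kappa}{t^2}\,(s-t). \tag{3}
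$$

We may assume $V_k>0$. By Lemma 2.2, all earlier $V_j$ are then positive, and (3) gives $\psi(V_{j+1})\le\psi(V_j)-h$. Summing over $j<k$ yields

$$
hk\le\log(V_0/V_k)+\kappa/V_k .
$$

One of the two terms on the right is at least $hk/2=\gamma k/n$, which is the claim. ∎

### 2.1 Discussion

We have $e^{-\gamma k/n}\le(1-\frac{\gamma}{2n})^{k/2}$ and $V_0\le n\max_i\|\mu_i^0-\bar\mu_1\|^2$. Theorem 2.1 therefore contains [T, Theorem 2.1], which assumes $\gamma\le n/(4+512\log n)$ and has an extra factor $8$ in the second term.

## 3 Learning Several Gaussian Components

Now let $m\ge2$. Write $\delta_{\min}$ and $\delta_{\max}$ for the minimum and maximum of $\|\bar\mu_a-\bar\mu_b\|$ over $a\neq b$, and put $\bar R=\max_a\|\bar\mu_a\|$. The initial means $\mu_1^0,\dots,\mu_n^0$ are independent and uniform on the sphere of radius $R$ about the origin. Let $a_\ell^*$ be the index of the teacher mean nearest to $\mu^0_\ell$, and let $I_a=\{\ell:a^*_\ell=a\}$.

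**Theorem 3.1 (Main result).** *Let $d\ge3$ and $\varepsilon,\rho\in(0,1]$. Assume (2) and*

$$
R\ge\max\Big\{\bar R,\ \frac{nm^2\sqrt d\,\delta_{\max}}{\rho}\Big\}, \tag{4}
$$

$$
\delta_{\min}\ge\max\left\{28(1+\log n),\ 16\sqrt{\log\frac{2^{14}n^3\max\{n,m\}R^3}{\varepsilon^2}}\right\}. \tag{5}
$$

*Then, with probability at least $1-\rho$,*

$$
\sum_{\ell\in I_a}\|\mu_\ell^k-\bar\mu_a\|^2\le\varepsilon
\quad\text{for all } a\in[m]\text{ and all }\ k\ge K:=\frac{n\log R}{2\gamma}+\frac{4n^2\min\{n,d\}}{\gamma\varepsilon}.
$$

The proof is in Appendix D.

### 3.1 Discussion

The assumptions of [T, Theorem E.1] imply those of Theorem 3.1, and the iteration count there is at least $K$ (Corollary D.1). The difference is largest when $n\gg d$. In that regime, [T] needs a separation of order at least $\sqrt{n/d}$ and a step size of order at most $d$. Neither restriction appears here. With the largest step allowed by (2),

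$$
K=O\Big((1+\log n)\Big(\log R+\frac{n\min\{n,d\}}{\varepsilon}\Big)\Big).
$$

As in [T], the required separation depends logarithmically on $R$ and $1/\varepsilon$.

### 3.2 Proof technique

Shrink each Voronoi cell of the teacher by a factor of two about its mean. With probability at least $1-\rho$, every student starts in a shrunken cell. This is our only use of randomness.

**Global convergence stage.** While the students stay in these cells, different groups have an exponentially small effect on one another. The update of a student $\ell\in I_a$ then has the form

$$
\mu_\ell^{k+1}=(1-h)\,\mu_\ell^k+h\,\big(\bar\mu_a+\text{a vector of norm at most }7\lambda\big).
$$

Both points being averaged lie in the cell, which is convex. So the student never leaves its cell, and it comes within $O(\lambda)$ of $\bar\mu_a$ at a linear rate. Students of one group may approach each other, or even coincide, at any time.

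**Local convergence stage.** Lemma 2.2 applies to each group up to a small additive error. The cells are invariant for all time, so no further stability argument is needed.

The table shows what this removes from the original proof.

| Task | Proof in [T] | This proof |
|---|---|---|
| Initialization | Four events: margins, pairwise distances, distances between segments, and an operator norm (matrix Bernstein) | Margins only |
| Perturbation | Two lemmas on posterior means and covariances | One lemma on posterior means |
| Global stage | Induction on three properties, tracking each trajectory along a segment | Convexity of the cell |
| Local stage | Operator-norm induction up to a finite horizon, then an extension to all times | One scalar recursion |

## 4 Conclusion

Convergence of GD on the reverse Fisher divergence follows from two properties of the force (1). It is bounded by $O(1+\log n)$ at the student means, and it hardly changes when distant means are deleted. Our argument needs the targets to be farther apart than this bound, so it does not address teachers whose components overlap.

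## Appendix A: Generic Lemmas

**Lemma A.1 (Chernoff bound).** *Let $w=\nu_j-\nu_i$, $\theta\in[0,1]$ and $y\in\mathbb R^d$. Then*

$$
\mathbb E\,r_j^\nu(y+\xi)\le\exp\Big(\theta\langle y-\nu_i,w\rangle-\tfrac12\theta(1-\theta)\|w\|^2\Big).
$$

*Proof.* The weights lie in $(0,1]$, so

$$
r_j^\nu(x)\le\big(r_j^\nu(x)/r_i^\nu(x)\big)^\theta=\exp\big(\theta\langle x-\nu_i,w\rangle-\tfrac\theta2\|w\|^2\big).
$$

Put $x=y+\xi$ and use $\mathbb Ee^{\theta\langle\xi,w\rangle}=e^{\theta^2\|w\|^2/2}$. ∎

**Lemma A.2 (Bounded force).** *Let $\nu$ have at most $n$ points, let $y$ be one of them, and let $u$ be as in (1). Then*

$$
\mathbb E\|u\|^2\le8\log n\qquad\text{and}\qquad\|\Phi_\nu(y)\|\le6\lambda .
$$

*Proof.* Lemma A.1 with $\nu_i=y$ and $\theta=\frac12$ gives $\mathbb E\,r_j^\nu(y+\xi)\le e^{-\|\nu_j-y\|^2/8}$. Put $U=\|u\|^2/8$. Since $u=\sum_jr_j^\nu(y+\xi)(\nu_j-y)$ and $w\mapsto e^{\|w\|^2/8}$ is convex,

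$$
\mathbb Ee^U\le\sum_je^{\|\nu_j-y\|^2/8}\;\mathbb E\,r_j^\nu(y+\xi)\le n .
$$

Jensen's inequality gives $\mathbb EU\le\log n$. The function $(\log t)^2$ is increasing and concave on $[e,\infty)$, so Jensen's inequality applied to $t=e^{1+U}$ also gives $\mathbb E(1+U)^2\le\lambda^2$. For a unit vector $v$, Cauchy–Schwarz now yields

$$
\langle\Phi_\nu(y),v\rangle\le\mathbb E\|u\|+4\,\mathbb E\big[U\,|\langle\xi,v\rangle|\big]\le\sqrt{8\log n}+4\lambda\le6\lambda. \qquad∎
$$

**Lemma A.3 (Deleting distant means).** *Let $\nu$ consist of $N$ points within distance $M\ge1$ of $y$, and let $\delta>0$. Let $\nu'$ be a subfamily containing a point $\nu_i$, called the anchor. Suppose that every deleted point $\nu_j$ satisfies*

$$
\|\nu_j-\nu_i\|\ge\delta/2,\qquad\langle y-\nu_i,\nu_j-\nu_i\rangle\le\tfrac14\|\nu_j-\nu_i\|^2 .
$$

*Then $\|\Phi_\nu(y)-\Phi_{\nu'}(y)\|\le4M^2\sqrt N\,e^{-\delta^2/256}$.*

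*Proof.* Evaluate all weights at $y+\xi$, and let $\tau=\sum_{j\text{ deleted}}r_j^\nu$. For each deleted $j$, Lemma A.1 with $\theta=\frac14$ gives $\mathbb Er_j^\nu\le e^{-\|\nu_j-\nu_i\|^2/32}$. Hence $\mathbb E\tau^2\le\mathbb E\tau\le Ne^{-\delta^2/128}$.

Let $u$ and $u'$ be the vectors in (1) for $\nu$ and $\nu'$. Both have norm at most $M$. The retained weights satisfy $r_j^\nu=(1-\tau)r_j^{\nu'}$, so

$$
u-u'=\sum_{j\text{ deleted}}r_j^\nu\,(\nu_j-y-u').
$$

Thus $\|u-u'\|\le2M\tau$ and $\frac12\big|\|u\|^2-\|u'\|^2\big|\le2M^2\tau$. For a unit vector $v$,

$$
\langle\Phi_\nu(y)-\Phi_{\nu'}(y),v\rangle\le2M\,\mathbb E\tau+2M^2\,\mathbb E\big[\tau|\langle\xi,v\rangle|\big]\le4M^2\sqrt{\mathbb E\tau^2}. \qquad∎
$$

**Lemma A.4 (Slabs).** *For $d\ge3$, a uniform point on the sphere of radius $R$ lies in a given slab of width $s$ with probability at most $s\sqrt d/R$.*

*Proof.* A coordinate of a uniform unit vector has density $c_d(1-t^2)^{(d-3)/2}\le c_d$ on $[-1,1]$, where $c_d$ is a normalizing constant. Integrate over $|t|\le d^{-1/2}$ and use $(1-1/d)^{d-1}\ge1/e$. This gives $1\ge2c_d/\sqrt{ed}$, so $c_d\le\sqrt d$. ∎

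## Appendix B: Gradient of the Reverse Fisher Divergence

*Proof of Proposition 1.1.* The two scores are $m_\mu(x)-x$ and $m_{\bar\mu}(x)-x$, so

$$
\mathcal L_{\rm rev}(\mu)=\int\|m_\mu-m_{\bar\mu}\|^2\,p_\mu\,dx .
$$

We may differentiate under the integral, because the integrand and its $\mu$-derivatives have Gaussian decay in $x$, locally uniformly in $\mu$.

Let a dot denote the derivative, at fixed $x$, as $\mu_\ell$ moves in a direction $v$. Write $\xi=x-\mu_\ell$, $u=m_\mu(x)-\mu_\ell$ and $\bar u=m_{\bar\mu}(x)-\mu_\ell$. Differentiating $np_\mu=\sum_i\varphi(x-\mu_i)$ and $np_\mu m_\mu=\sum_i\varphi(x-\mu_i)\mu_i$ gives

$$
n\dot p_\mu=\varphi(\xi)\langle\xi,v\rangle,\qquad np_\mu\dot m_\mu=\varphi(\xi)\big(v-\langle\xi,v\rangle u\big).
$$

Therefore

$$
\begin{aligned}
n\dot{\mathcal L}_{\rm rev}
&=\mathbb E\Big[2\big\langle u-\bar u,\ v-\langle\xi,v\rangle u\big\rangle+\|u-\bar u\|^2\langle\xi,v\rangle\Big]\\
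&=\mathbb E\Big[2\langle u-\bar u,v\rangle-\big(\|u\|^2-\|\bar u\|^2\big)\langle\xi,v\rangle\Big]
=2\big\langle\Phi_\mu(\mu_\ell)-\Phi_{\bar\mu}(\mu_\ell),\,v\big\rangle. \qquad∎
\end{aligned}
$$

## Appendix C: Missing Step in the Proof of Theorem 2.1

*Proof of Lemma 2.2.* Let $J$ be uniform on $[N]$ and independent of $\xi$. Put $Z=z_J$, $X=Z+\xi$, and

$$
\hat Z=\mathbb E[Z\mid X]=m_z(X),\qquad C=\operatorname{Cov}(Z\mid X),\qquad S=N\,\mathbb E\big[\|\hat Z\|^2+\|C\|_F^2\big].
$$

Since $\nabla r_j^z=r_j^z\,(z_j-m_z)$, the Jacobian of $m_z$ at $X$ is $C$. Apply Gaussian integration by parts (Stein's identity), $\mathbb E[f(\xi)\xi]=\mathbb E\nabla f(\xi)$, to $f=\frac12\|u\|^2$ in (1). Both $f$ and $\nabla f$ are bounded, and we get

$$
g_i:=z_i+\Phi_z(z_i)=\mathbb E\big[\hat Z+C(Z-\hat Z)\mid J=i\big]. \tag{6}
$$

By Cauchy–Schwarz,

$$
\|g_i\|^2\le\mathbb E\big[\|\hat Z\|^2+\|C\|_F^2\mid J=i\big]\cdot\mathbb E\big[1+\|Z-\hat Z\|^2\mid J=i\big].
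$$

Lemma A.2 bounds the last factor by $1+8\log n$. Summing over $i$,

$$
\sum_i\|g_i\|^2\le(1+8\log n)\,S. \tag{7}
$$

Next, pair (6) with $z_i$, sum over $i$, and condition on $X$. Since $\mathbb E[(Z-\hat Z)Z^\top\mid X]=C$,

$$
\sum_i\langle z_i,g_i\rangle=N\,\mathbb E\big[\langle Z,\hat Z\rangle+Z^\top C(Z-\hat Z)\big]=S. \tag{8}
$$

Finally, $C$ has rank at most $q=\min\{n,d\}$, so $\operatorname{tr}C\le\sqrt q\,\|C\|_F$. By Cauchy–Schwarz again,

$$
V=N\,\mathbb E\big[\|\hat Z\|^2+\operatorname{tr}C\big]\le\sqrt{N\,\mathbb E\|\hat Z\|^2+Nq}\;\sqrt S\le\sqrt{(V+\kappa)\,S}.
$$

Combining this with (7), (8) and (2),

$$
\sum_i\|z_i-hg_i\|^2\le V-2hS+h^2(1+8\log n)S\le V-\frac{3h}2S\le V-\frac{3h}2\cdot\frac{V^2}{V+\kappa}. \qquad∎
$$

## Appendix D: Proof of Theorem 3.1

Write $\delta=\delta_{\min}$, and note that $28\le\delta\le2\bar R\le2R$. Define the cells

$$
Q_a=\Big\{y:\ \|y-\bar\mu_a\|\le2R,\ \ \langle y-\bar\mu_a,\bar\mu_b-\bar\mu_a\rangle\le\tfrac14\|\bar\mu_b-\bar\mu_a\|^2\ \text{ for all }b\ne a\Big\}.
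$$

Each $Q_a$ is convex, contains the closed ball of radius $\delta/4$ about $\bar\mu_a$, and lies within $3R$ of the origin. Distinct cells are at least $\delta/2$ apart. Indeed, for $y\in Q_a$, $y'\in Q_b$ and $w=\bar\mu_b-\bar\mu_a$, the defining inequalities give $\langle y'-y,w\rangle\ge\frac12\|w\|^2$.

**(Initialization.)** Suppose that $\|y\|=R$, that $\bar\mu_a$ is the teacher mean nearest to $y$, and that $y\notin Q_a$. Then for some $b\neq a$, with $w=\bar\mu_b-\bar\mu_a$,

$$
\tfrac14\|w\|^2<\langle y-\bar\mu_a,w\rangle\le\tfrac12\|w\|^2 .
$$

So $y$ lies in one of at most $m^2$ fixed slabs, each of width at most $\delta_{\max}$. By Lemma A.4, a union bound and (4), with probability at least $1-\rho$ we have $\mu_\ell^0\in Q_{a_\ell^*}$ for every $\ell$. Fix such an initialization.

**(Global convergence stage.)** We prove by induction on $k$ that $\mu_\ell^k\in Q_{a^*_\ell}$ for every $\ell$. Assume this at step $k$, and let $\ell\in I_a$. Apply Lemma A.3 twice, with $y=\mu_\ell^k$ and $M=6R$:

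- to the teacher means, keeping only the anchor $\bar\mu_a$. The hypotheses hold because $y\in Q_a$.
- to the student means, keeping the group $I_a$, with anchor $\mu_\ell^k$. The hypotheses hold because the anchor equals $y$ and the deleted means lie in other cells.

Let $F_\ell^k$ be the force of the family $(\mu_i^k)_{i\in I_a}$ at $\mu_\ell^k$. Proposition 1.1 now gives

$$
\mu_\ell^{k+1}=(1-h)\,\mu_\ell^k+h\,\big(\bar\mu_a-F_\ell^k-\mathcal E_\ell^k\big), \tag{9}
$$

where, by (5), the sum $\mathcal E_\ell^k$ of the two errors satisfies

$$
\|\mathcal E_\ell^k\|\le288R^2\sqrt{\max\{n,m\}}\;e^{-\delta^2/256}\le\frac{\varepsilon^2}{48n^3R}\le1. \tag{10}
$$

By Lemma A.2 and (5), $\|F_\ell^k+\mathcal E_\ell^k\|\le7\lambda\le\delta/4$. Thus (9) is a convex combination of two points of $Q_a$, and the induction is complete. In particular, (9) and (10) hold for all $k$.

Put $z_\ell^k=\mu_\ell^k-\bar\mu_{a^*_\ell}$. By (9), $\|z_\ell^{k+1}\|\le(1-h)\|z_\ell^k\|+7h\lambda$, and hence $\|z_\ell^k\|\le2Re^{-hk}+7\lambda$. At time $k_0=\lceil h^{-1}\log R\rceil$, this gives

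$$
\|z_\ell^{k_0}\|\le2+7\lambda\le9n. \tag{11}
$$

**(Local convergence stage.)** Fix a nonempty group $I_a$, and let $V_k=\sum_{\ell\in I_a}\|z_\ell^k\|^2$. By (9),

$$
z_\ell^{k+1}+h\mathcal E_\ell^k=(1-h)z_\ell^k-hF_\ell^k .
$$

Since $\|z_\ell^{k+1}\|\le2R$, the squared norm of the left side is at least $\|z_\ell^{k+1}\|^2-4hR\|\mathcal E_\ell^k\|$. Sum over $\ell\in I_a$, and apply Lemma 2.2 to the family $(z_\ell^k)_{\ell\in I_a}$. Using (10) and $\kappa\le n^2$, we obtain

$$
V_{k+1}\le V_k-\frac{3h}2\cdot\frac{V_k^2}{V_k+\kappa}+\frac{h\varepsilon^2}{12\kappa}.
$$

If $V_k\le\varepsilon/2$, this gives $V_{k+1}\le\varepsilon$. If $V_k>\varepsilon/2$, then $(V_k+\kappa)/V_k^2\le6\kappa/\varepsilon^2$, and (3) gives $\psi(V_{k+1})\le\psi(V_k)-\frac{3h}2+\frac h2$. In both cases,

$$
\psi(V_{k+1})\le\max\{\psi(\varepsilon),\ \psi(V_k)-h\}.
$$

Therefore $\psi(V_k)\le\max\{\psi(\varepsilon),\,\psi(V_{k_0})-h(k-k_0)\}$ for all $k\ge k_0$. By (11),

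$$
\psi(V_{k_0})-\psi(\varepsilon)\le\log\frac{81n^3}{\varepsilon}+\frac\kappa\varepsilon\le5\Big(1+\log\frac n\varepsilon\Big)+\frac\kappa\varepsilon\le\frac{6\kappa}\varepsilon .
$$

Since $hK=\log R+8\kappa/\varepsilon$ and $hk_0\le\log R+1$, every $k\ge K$ satisfies $h(k-k_0)\ge6\kappa/\varepsilon$. For these $k$ we conclude that $\psi(V_k)\le\psi(\varepsilon)$, that is, $V_k\le\varepsilon$. ∎

### D.1 Corollary: the original statement

We now recover the main theorem of [T] with its original constants. Our $R$ is called $R^0$ there. Put

$$
W=\frac nd+\max\left\{\frac43\log\frac{2d}\rho,\ \sqrt{\frac{4n}d\log\frac{2d}\rho}\right\},\qquad\tilde z=65\sqrt{W\log(2^{16}nR^4)} .
$$

**Corollary D.1** ([T, Theorem E.1]). *Let $\varepsilon,\rho\in(0,1]$, and assume*

$$
R\ge\max\left\{50+\frac{2^{20}nm^2\sqrt d\,\delta_{\max}^2}{\rho},\ \ 2^{12}\sqrt{n\max\{\log(2^{66}n^3\bar R^4),1\}}\;\bar R\right\},
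$$

$$
\delta_{\min}\ge2^{10}\sqrt{W\log\frac{2^{20}n^3\max\{n,m\}R^4}{\varepsilon^2}},\qquad0<\gamma\le\frac n{36\tilde z^2},
$$

$$
d\ge8+\max\left\{2\log\frac{mn^2}\rho,\ 8\log\frac{n^4}{2\pi\rho^2}\right\}.
$$

*Then, with probability at least $1-4\rho$, we have $\|\mu_\ell^k-\bar\mu_{a_\ell^*}\|^2\le\varepsilon$ for all $\ell\in[n]$ and all*

$$
k\ge\tilde K:=\frac{n\log R}{2\gamma}+\frac{2n\min\{n,d\}\max\{4n,8\tilde z^2\}}{\gamma\varepsilon}.
$$

*Proof.* The inequality $n/d\ge1+\log(n/d)$ gives

$$
W\ge\frac nd+\log d\ge1+\log n=\lambda .
$$

Since $R\ge50$, the logarithms multiplying $W$ in $\tilde z$ and in the bound on $\delta_{\min}$ are also at least $\lambda$. Hence $\tilde z\ge65\lambda$ and $\delta_{\min}\ge2^{10}\lambda$. These give (2) and the first bound in (5). The second bound in (5) follows from $W\ge1$ and $R\geq1$. Condition (4) holds because $\delta_{\max}\ge1$, and clearly $d\ge3$. Theorem 3.1 therefore applies, and $\tilde K\ge K$. ∎
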